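# The Value of Hiding the Action in Divergence-Based Distributionally Robust Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

S-rectangular models in distributionally robust reinforcement learning (DR-RL) are often motivated by an adversary who perturbs an exogenous noise without seeing the controller's action. This adversary is weaker than the SA-rectangular one, and we ask by how much. A generative model does not reveal how the noise couples different actions, so a guarantee must hold for every noise model consistent with the nominal kernel. We show that the best such guarantee is the value of an explicit convex S-rectangular set. We then find the factor by which its radius must grow to match an SA-rectangular adversary.

For the $\chi^2$-divergence we determine this factor exactly at every radius. With $m$ actions and minimum support probability $p$, its largest value is
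$$1+(m-1)\tanh\frac{\log((1-p)/p)}{2(m-1)}.$$
For the KL divergence it is asymptotic to $m\big(1-(\log\frac1p)^{-1/m}\big)\le\log\log\frac1p$ as $p\downarrow0$, uniformly in $m$. We obtain the corresponding asymptotics for every $f_k$-divergence. Related bounds hold for monotone systems whose noise model is known. Finally, the new set can be learned at the rate known for the usual sum-of-divergences set.

## 1 Introduction

A policy trained in a simulator is usually deployed in a somewhat different environment. DR-RL guards against this by optimizing against an adversary who perturbs the nominal transition kernel. An SA-rectangular adversary perturbs each state-action pair separately, and so in effect sees the action. An S-rectangular adversary must choose the perturbations at a state jointly.

Li, Wang and Si (2025) argue for the second model through inventory control: an adversary may shift the demand distribution, but should not do so in response to the order. They then prove sample complexity bounds, under a generative model, for the set in which the divergences at a state sum to at most $|\mathcal A|\rho$. That set *contains* the SA-rectangular ball of radius $\rho$, so it does not describe the weaker adversary of the motivating example. In fact, the nominal kernel does not determine the weaker adversary.

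**Example 1 (Two suppliers).** A firm orders from one of two suppliers and earns 1 upon delivery. Each supplier delivers with nominal probability $1/2$. If exactly one of them is available at any time, choosing at random earns $1/2$ under every noise law. If they always fail together, randomizing is useless, and an action-blind adversary is as strong as one who sees the order. A generative model cannot distinguish these two systems.

A learner who only has a generative model must therefore allow for every coupling of the actions. Blindness still has some value, because actions with different failure probabilities cannot always fail together. This raises our question:

> How much larger a radius does an action-blind adversary need, under the least favorable coupling, to do as much harm as an SA-rectangular adversary of radius $\rho$?

An elementary argument shows that a factor $|\mathcal A|$ suffices. We find the true factor, which stays bounded as $|\mathcal A|$ grows. Table 1 summarizes the results.

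| Noise model | Divergence | Factor | Result |
|---|---|---|---|
| Unknown | KL, $f_k$ | at most $m$ (elementary) | Proposition 1 |
| Unknown | $\chi^2$ | exact formula, at most $1+\frac12\log\frac{1-p}p$ | Theorem 1 |
| Unknown | KL | $\sim m\big(1-(\log\frac1p)^{-1/m}\big)$ | Theorem 2 |
| Unknown | $f_k$ | sharp for all $m$, and $\sim(1-\frac1k)^k\log\frac1p$ for $m=\infty$ | Theorem 3 |
| Known, monotone | KL | $\sim d\log\log\frac1p$ | Theorem 4 |
| Known, monotone | $f_k$ | $\Theta(\log^d\frac1p)$ | Theorem 4 |

*Table 1. Radius inflation needed by an action-blind adversary. Here $m$ is the number of actions and $d$ is the number of independent noise sources. The parameter $p$ bounds below the positive transition probabilities or, in the last two rows, the atoms of each noise source. Asymptotics are as $p\downarrow0$ with $\rho$ fixed.*

The bounds that do not involve $m$ also hold for an adversary who sees neither the action nor the state. One i.i.d. shift of the noise, only logarithmically larger than $\rho$, can therefore reproduce the entire SA-rectangular worst case.

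Our method writes each divergence as the area under a curve, and the blind adversary's cost as the area under the maximum of these curves. On a logarithmic axis, each curve is a mixture of translates of one unimodal density. The concentration function of that density gives the sharp constants.

Section 2 reviews related work. Section 3 constructs the action-blind uncertainty set. Section 4 states the main results, and Section 5 evaluates them numerically. All proofs are in the Supplementary Materials.

## 2 Literature Review

**Rectangular DR-RL:** Dynamic programming is due to Iyengar (2005) and Nilim and El Ghaoui (2005) for SA-rectangular sets, and to Wiesemann et al. (2013) for S-rectangular sets. The sum-of-divergences set is studied computationally by Ho et al. (2022) and statistically by Yang et al. (2022) and Li et al. (2025). Lu et al. (2026) treat divergence-based S-rectangular sets under the average-reward criterion. Closest to our model, Wang et al. (2025) formulate current-action-aware and current-action-unaware adversaries for a known state recursion, and derive Bellman equations and learning rates for both. We know of no earlier comparison of the radii at which the two are equally harmful.

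**Comparison of experiments:** The quantity $D^\vee$ below is the maximal extension of a divergence to classical channels, introduced by Gour (2021) on the basis of Blackwell (1953). Gour identifies the row-wise maximum as the minimal extension, computes the maximal one from Lorenz curves, and proves that KL has only one additive extension. Lemma 1 restates his construction using the standard integral representation of $f$-divergences (Liese and Vajda, 2006). In this language, Theorems 1–3 determine the worst-case gap between the two extensions, which to our knowledge is new. Logarithmic losses of a similar kind appear, up to constants, in the reverse data processing inequalities of Pensia et al. (2022).

**Risk measures:** Concave distortions and the extremal role of comonotone couplings are classical (see Kusuoka, 2001). Lemma 2 applies these ideas.

## 3 Action-Blind Robust Markov Decision Processes

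### 3.1 Robust MDPs and Divergences

Consider a finite MDP with reward $R:\mathcal S\times\mathcal A\times\mathcal S\to[0,1]$, nominal kernel $\overline P$ and discount factor $\gamma\in(0,1)$. Let $\mathfrak p_\wedge$ be the smallest positive entry of $\overline P$. Given $v:\mathcal S\to\mathbb R$, write $w(s,a,s')=R(s,a,s')+\gamma v(s')$.

For a compact convex set $\mathcal P=\prod_s\mathcal P_s$ and a stationary randomized policy $\pi$, define
$$\mathcal T^\pi_{\mathcal P}(v)(s)=\min_{P_s\in\mathcal P_s}\sum_a\pi(a|s)\,\mathbb E_{P_{s,a}}[w(s,a,S)],\qquad \mathcal T^*_{\mathcal P}=\max_\pi\mathcal T^\pi_{\mathcal P}.$$
These operators are monotone $\gamma$-contractions. Their fixed points are the robust values $V^\pi_{\mathcal P}$ and $V^*_{\mathcal P}$, and some stationary policy is optimal at all states (Wiesemann et al., 2013).

We use $D(P\|\overline P)=\sum_x\overline P(x)f(P(x)/\overline P(x))$, with value $\infty$ unless $P\ll\overline P$. Here $f=f_k$ for some $k\ge1$, where
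$$f_1(t)=t\log t-t+1,\qquad f_k(t)=\frac{t^k-kt+k-1}{k(k-1)}\quad(k>1).$$
Thus $f_k''(t)=t^{k-2}$. The case $k=1$ is KL, and $k=2$ is half of Pearson's $\chi^2$. The two standard uncertainty sets are
$$\mathcal P^{\rm SA}_s(\rho)=\Big\{P_s:\max_aD(P_{s,a}\|\overline P_{s,a})\le\rho\Big\},\qquad \mathcal P^\Sigma_s(\rho)=\Big\{P_s:\sum_aD(P_{s,a}\|\overline P_{s,a})\le|\mathcal A|\rho\Big\}.$$

### 3.2 Noise Models and the Action-Blind Set

**Definition 1.** A *noise model* $N=(\Xi,\mu,F)$ consists of a law $\mu$ on a finite set $\Xi$ and a map $F:\mathcal S\times\mathcal A\times\Xi\to\mathcal S$ such that $F(s,a,\xi)\sim\overline P_{s,a}$ when $\xi\sim\mu$. Let $P^\nu$ be the kernel obtained when $\xi\sim\nu$ instead. Define
$$\mathcal P^N_s(r)=\{P^\nu_s:D(\nu\|\mu)\le r\},\qquad \mathcal P^\vee_s(r)=\bigcup_N\mathcal P^N_s(r).$$

The set $\mathcal P^N$ describes an action-blind adversary in a known system. The set $\mathcal P^\vee$ allows every system consistent with $\overline P$. To describe it, put
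$$E_c(P\|\overline P)=\sum_x\big(P(x)-c\overline P(x)\big)_+-(1-c)_+\ \ge0 .$$
For a finite family of pairs $P_i\ll\overline P_i$ on a finite set $\mathcal X$, define
$$D^\vee=\int_0^\infty\max_iE_c(P_i\|\overline P_i)\,f''(c)\,dc. \tag{3.1}$$

**Lemma 1.** For a single pair, $D^\vee=D$. In general, $D^\vee$ is the minimum of $D(\nu\|\mu)$ over laws $\nu,\mu$ on finite sets that admit maps $F_i$ sending $(\nu,\mu)$ to $(P_i,\overline P_i)$ for every $i$. Moreover, $D^\vee=\int_0^1f(g'(u))\,du$, where $g$ is the least concave majorant of the points $(\overline P_i(B),P_i(B))$ over all $i$ and all $B\subseteq\mathcal X$.

Let $\mathcal G(r)$ be the set of continuous concave distribution functions $g$ on $[0,1]$ with $g(0)=0$ and $\int f(g')\le r$. Let $Q_{s,a}$ be the quantile function of $w(s,a,S)$ under $\overline P_{s,a}$. Call a noise model *aligned with $v$* if $\Xi$ is totally ordered and every map $\xi\mapsto w(s,a,F(s,a,\xi))$ is nondecreasing.

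**Lemma 2.** Every $v$ has an aligned noise model. For any such model $N$,
$$\mathcal T^\pi_{\mathcal P^\vee(r)}(v)(s)=\mathcal T^\pi_{\mathcal P^N(r)}(v)(s)=\inf_{g\in\mathcal G(r)}\int_0^1\sum_a\pi(a|s)Q_{s,a}(u)\,dg(u).$$

**Proposition 1.** The set $\mathcal P^\vee_s(r)$ consists of those $P_s$ for which the pairs $(P_{s,a},\overline P_{s,a})_a$ are absolutely continuous and have $D^\vee\le r$. It is compact and convex, and
$$\mathcal P^\vee(\rho)\subseteq\mathcal P^{\rm SA}(\rho)\subseteq\mathcal P^\Sigma(\rho)\subseteq\mathcal P^\vee(|\mathcal A|\rho).$$
An optimal policy for $\mathcal P^\vee(r)$ earns at least $V^*_{\mathcal P^\vee(r)}$ against every $\mathcal P^N(r)$. Some noise model $N$ satisfies $V^*_{\mathcal P^N(r)}=V^*_{\mathcal P^\vee(r)}$ at all states.

Hence $V^*_{\mathcal P^\vee(r)}$ is the best guarantee against an action-blind adversary that the nominal kernel can support.

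**Remark 1.** For KL, the usual duality applied to an aligned model gives
$$\mathcal T^\pi_{\mathcal P^\vee(r)}(v)(s)=\sup_{\lambda>0}\Big\{-\lambda r-\lambda\log\int_0^1e^{-\sum_a\pi(a|s)Q_{s,a}(u)/\lambda}\,du\Big\}.$$
Lemma 1 of Li et al. (2025) is the same expression with $r=|\mathcal A|\rho$ and with the payoffs of different actions drawn independently.

### 3.3 The Equivalent Radius

**Definition 2.** Let $\rho>0$, $m\in\{2,3,\dots,\infty\}$ and $p\in(0,1/2)$. The *equivalent radius* $\Lambda(\rho,m,p)$ is the least $r$ such that
$$V^*_{\mathcal P^\vee(r)}\le V^*_{\mathcal P^{\rm SA}(\rho)}$$
at every state of every finite MDP with $|\mathcal A|\le m$ and $\mathfrak p_\wedge\ge p$.

Call a pair $(P,\overline P)$ *admissible* if $D(P\|\overline P)\le\rho$ and all positive entries of $\overline P$ are at least $p$.

**Proposition 2.** The radius $\Lambda(\rho,m,p)$ equals the supremum of $D^\vee$ over finite families of at most $m$ admissible pairs.

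**Corollary 1.** Every MDP with $\mathfrak p_\wedge\ge p$ has a noise model and a single law $\nu$, with $D(\nu\|\mu)\le\Lambda(\rho,\infty,p)$, such that the ordinary MDP with kernel $P^\nu$ has optimal value $V^*_{\mathcal P^{\rm SA}(\rho)}$.

The proofs for this section are in Appendix A.

## 4 Sharp Bounds on the Equivalent Radius

### 4.1 The $\chi^2$-Divergence Uncertainty Set

**Theorem 1.** Let $k=2$ and $\beta=(1-p)/p$. For $0<\rho<\beta/2$, put $L=\min\{\log\beta,\ \frac12\log\frac\beta{2\rho}\}$. Then
$$\Lambda(\rho,m,p)=\rho\Big[1+(m-1)\tanh\frac L{2(m-1)}\Big],\qquad \Lambda(\rho,\infty,p)=\rho\Big(1+\frac L2\Big).$$
For $\rho\ge\beta/2$, we have $\Lambda(\rho,m,p)=\beta/2$.

The proof is in Appendix C. The largest value of $\Lambda/\rho$, attained whenever $\rho\le1/(2\beta)$, is
$$\kappa(m,p):=1+(m-1)\tanh\frac{\log\beta}{2(m-1)},\qquad\kappa(\infty,p):=1+\tfrac12\log\beta .$$

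### 4.2 The Kullback–Leibler and $f_k$-Divergence Uncertainty Sets

Define
$$C_1(\Delta)=1-e^{-\Delta},\qquad C_k(\Delta)=\frac{(1-e^{-(k-1)\Delta})^k}{(1-e^{-k\Delta})^{k-1}}\quad(k>1),\qquad H_{k,m}(\ell)=m\,C_k(\ell/m).$$
The limits as $m\to\infty$ are $H_{1,\infty}(\ell)=\ell$ and, for $k>1$, $H_{k,\infty}(\ell)=k(1-1/k)^k\ell$.

**Theorem 2.** Let $k=1$. For fixed $\rho$, as $p\downarrow0$,
$$\Lambda(\rho,m,p)=(1+o(1))\,\rho\,H_{1,m}\big(\log\log\tfrac1p\big)\qquad\text{uniformly in }2\le m\le\infty .$$
Moreover, for all $\rho$, all $m$ and all $p<1/e$,
$$\Lambda(\rho,m,p)\le\min\Big\{2+\rho H_{1,m}\big(\log\log\tfrac1p\big),\ \ \rho\big(6+2\log\tfrac1p\big)\Big\}.$$

**Theorem 3.** Let $k>1$. For fixed $\rho$, as $p\downarrow0$,
$$\Lambda(\rho,m,p)=(1+o(1))\,\rho\,H_{k,m}\big(\tfrac1k\log\tfrac1p\big)\qquad\text{uniformly in }2\le m\le\infty .$$

At small radii, the $\chi^2$ constant governs all of these divergences.

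**Corollary 2.** For every $k\ge1$, $m$ and $p$, we have $\lim_{\rho\downarrow0}\Lambda(\rho,m,p)/\rho=\kappa(m,p)$.

In particular, the order $\log(1/p)$ in the last bound of Theorem 2 cannot be improved uniformly in $\rho$. The proofs are in Appendix D.

### 4.3 Monotone Systems with a Known Noise Model

Example 1 shows that, in a known noise model, no finite radius need compensate for blindness. Monotonicity rules this out.

**Definition 3.** An MDP with a noise model $N$ is a *monotone system of dimension $d$* if:

- $\Xi$ is a product of $d$ finite chains, and $\mu=\mu_1\otimes\dots\otimes\mu_d$;
- $\mathcal S$ is partially ordered;
- for each $a$, $F(s,a,\xi)$ is nondecreasing in $(s,\xi)$ and $R(s,a,s')$ is nondecreasing in $(s,s')$.

One example is a reservoir of capacity $C$ with level $S_{t+1}=\min\{(S_t-A_t)_++\xi_t,C\}$ and reward proportional to the release $\min\{S_t,A_t\}$.

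Let $\Lambda_d(\rho,p)$ be the infimum of the radii $r$ such that $V^*_{\mathcal P^N(r)}\le V^*_{\mathcal P^{\rm SA}(\rho)}$ in every monotone system of dimension $d$ in which all atoms of each $\mu_i$ have mass at least $p$.

**Theorem 4.** In a monotone system of dimension one, $V^*_{\mathcal P^N(r)}=V^*_{\mathcal P^\vee(r)}$ for all $r$. For fixed $d$, $k$ and $\rho$, as $p\downarrow0$,
$$\Lambda_d(\rho,p)=\begin{cases}(1+o(1))\,d\rho\log\log\frac1p,&k=1,\\[2pt] \Theta\big(\log^d\frac1p\big),&k>1.\end{cases}$$
The upper bounds are achieved by one i.i.d. noise law that does not depend on $F$, $R$ or $\gamma$.

The proof is in Appendix E.

### 4.4 Sample Complexity of the Empirical Bellman Estimator

Draw $n$ independent transitions from each $\overline P_{s,a}$. Let $\widehat{\mathcal P}^\vee(r)$ be the action-blind set of the empirical kernel, and let $\hat\pi$ be an optimal policy for it.

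**Theorem 5.** Suppose that $\delta:=\sqrt{3\log(2|\mathcal S|^2|\mathcal A|/\eta)/(n\mathfrak p_\wedge)}\le1$. With probability at least $1-\eta$, simultaneously for all $k\ge1$, all $r>0$ and all noise models $N$ of $\overline P$,
$$\sup_\pi\big\|V^\pi_{\widehat{\mathcal P}^\vee(r)}-V^\pi_{\mathcal P^\vee(r)}\big\|_\infty\le\frac\delta{(1-\gamma)^2},\qquad V^{\hat\pi}_{\mathcal P^N(r)}\ge V^*_{\mathcal P^\vee(r)}-\frac{2\delta}{(1-\gamma)^2}.$$

The proof is in Appendix F.

**Remark 2.** Accuracy $\varepsilon$ is thus reached with $\widetilde O(|\mathcal S||\mathcal A|(1-\gamma)^{-4}\mathfrak p_\wedge^{-1}\varepsilon^{-2})$ samples. This is the rate that Li et al. (2025) obtain for the larger set $\mathcal P^\Sigma$. We do not claim that it is minimax optimal.

## 5 Numerical Illustration

Table 2 evaluates the formula of Theorem 1.

| | $m=2$ | $m=6$ | $m=\infty$ |
|---|---|---|---|
| $p=10^{-1}$ | 1.80 | 2.08 | 2.10 |
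| $p=10^{-2}$ | 1.98 | 3.15 | 3.30 |
| $p=10^{-6}$ | 2.00 | 5.41 | 7.91 |

*Table 2. The factor $\kappa(m,p)$, rounded to two decimals.*

The inventory experiment of Li et al. (2025) has six actions, $\mathfrak p_\wedge=0.1$ and $\rho=1/6$. For $f_2$, Theorem 1 and Propositions 1 and 2 give
$$\mathcal P^\vee(\rho)\subseteq\mathcal P^{\rm SA}(\rho)\subseteq\mathcal P^\vee(1.82\rho).$$
In contrast, $\mathcal P^\Sigma(\rho)\subseteq\mathcal P^\vee(r)$ requires $r\ge6\rho$, because one action can absorb the whole budget. Measured by radius, the SA-rectangular ball is the closer of the two standard sets to the action-blind set.

## 6 Conclusion and Future Work

When the noise model is unknown, hiding the action is worth at most a logarithmic factor in the radius. We determined this factor exactly for $\chi^2$, and with sharp leading constants for KL and $f_k$. Its exact value at fixed $\rho$ and $p$ remains open for $k\ne2$. It would also be useful to characterize the known, non-monotone noise models for which the factor is finite.

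# Supplementary Materials

## A Proofs of Properties of the Action-Blind Set

### A.1 Proof of Lemma 1

Since $f(1)=f'(1)=0$, Taylor's formula gives
$$f(t)=\int_0^1(c-t)_+f''(c)\,dc+\int_1^\infty(t-c)_+f''(c)\,dc.$$
For $c\le1$ we have $E_c=\sum_x(c\overline P(x)-P(x))_+$. Averaging the display under $\overline P$ therefore gives $D=\int_0^\infty E_cf''(c)\,dc$.

Applying a map to both laws cannot increase $E_c$. Hence every feasible $(\nu,\mu)$ has $E_c(\nu\|\mu)\ge\max_iE_c(P_i\|\overline P_i)$, and so $D(\nu\|\mu)\ge D^\vee$.

For the converse, note that $g$ is piecewise linear and nondecreasing, with $g(0)=0$ and $g(1)=1$. Let $\mu_0(j)$ and $\nu_0(j)$ be the run and the rise of its $j$th piece. For $c\ge0$,
$$\sum_j(\nu_0(j)-c\mu_0(j))_+=\max_u\,(g(u)-cu)=\max_{i,B}\big(P_i(B)-c\overline P_i(B)\big).$$
Thus $E_c(\nu_0\|\mu_0)=\max_iE_c(P_i\|\overline P_i)$, and $D^\vee=D(\nu_0\|\mu_0)=\int f(g')$.

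Blackwell's (1953) theorem for dichotomies states that if $E_c(\nu_0\|\mu_0)\ge E_c(P\|\overline P)$ for all $c\ge0$, then some stochastic matrix $K$ satisfies $\nu_0K=P$ and $\mu_0K=\overline P$. Choose such a matrix $K_i$ for each pair. On tuples $\xi=(j,(x_i)_i)$, set
$$\mu(\xi)=\mu_0(j)\prod_iK_i(j,x_i),\qquad\nu(\xi)=\nu_0(j)\prod_iK_i(j,x_i),\qquad F_i(\xi)=x_i.$$
This choice is feasible, and $D(\nu\|\mu)=D(\nu_0\|\mu_0)=D^\vee$. ∎

### A.2 Proof of Lemma 2

For each $(s,a)$, divide $(0,1]$ into consecutive intervals of lengths $\overline P_{s,a}(s')$, in increasing order of $w(s,a,s')$. The common refinement of these partitions, with Lebesgue measure, is an aligned noise model.

Now let $N$ be any aligned model, and identify its atoms with consecutive intervals of $(0,1]$. Then $w(s,a,F(s,a,\cdot))$ becomes $Q_{s,a}$. Each $g\in\mathcal G(r)$ induces a law $\nu$ on the atoms, and $D(\nu\|\mu)\le r$ by Jensen's inequality. Together with $\mathcal P^N\subseteq\mathcal P^\vee$, this shows that each of the three expressions in the lemma is at most the next.

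Conversely, take $P_s\in\mathcal P^\vee_s(r)$. By Lemma 1, its concave majorant $g$ lies in $\mathcal G(r)$ and satisfies
$$P_{s,a}(w\le y)\le g\big(\overline P_{s,a}(w\le y)\big)\quad\text{for all }a,y.$$
The right side is the distribution function of $Q_{s,a}(U)$ for $U\sim g$. Therefore $\mathbb E_{P_{s,a}}[w]\ge\int Q_{s,a}\,dg$ for every $a$. So the first expression is at least the third. ∎

### A.3 Proof of Proposition 1

The description of $\mathcal P^\vee_s(r)$ follows from Lemma 1. To obtain a noise model on all states, add the pairs $(\overline P_{s',a},\overline P_{s',a})$ for $s'\ne s$, which does not change $D^\vee$.

The integrand in (3.1) is nonnegative, convex and continuous in $P_s$. Hence the set is convex, and it is closed by Fatou's lemma. The inclusions follow from $\max_aD\le D^\vee\le\sum_aD$. The policy guarantee follows from $\mathcal P^N(r)\subseteq\mathcal P^\vee(r)$.

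Finally, let $N$ be aligned with $v=V^*_{\mathcal P^\vee(r)}$. By Lemma 2, $v$ is the fixed point of $\mathcal T^*_{\mathcal P^N(r)}$. ∎

### A.4 Proof of Proposition 2 and Corollary 1

If $r$ is at least the stated supremum, then $\mathcal P^{\rm SA}(\rho)\subseteq\mathcal P^\vee(r)$, and the values are ordered as required.

If $r$ is smaller, choose at most $m$ admissible pairs $(P_a,\overline P_a)$ with $D^\vee>r$. Build an MDP with an initial state $s_0$, from which action $a$ leads to $\mathcal X$ with nominal law $\overline P_a$. The states of $\mathcal X$ are absorbing and have zero reward.

The point $(P_a)_a$ lies outside the compact convex set $\mathcal P^\vee_{s_0}(r)$. By strict separation, there are functions $h_a$ with
$$\min_{P'\in\mathcal P^\vee_{s_0}(r)}\sum_a\big(\mathbb E_{P'_a}h_a-\mathbb E_{P_a}h_a\big)>0.$$
Set $R(s_0,a,x)=\frac12+\epsilon(h_a(x)-\mathbb E_{P_a}h_a)$, with $\epsilon>0$ small enough that $R\in[0,1]$. The SA-rectangular adversary can hold every action to $1/2$. The uniform policy earns strictly more than $1/2$ against $\mathcal P^\vee(r)$. This proves the proposition.

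For the corollary, let each row of $P$ minimize the expectation of $R+\gamma V^*_{\mathcal P^{\rm SA}(\rho)}$ over its ball. Then $V^*_{\mathcal P^{\rm SA}(\rho)}$ solves the ordinary Bellman equation of $P$. Apply Lemma 1 to all $|\mathcal S||\mathcal A|$ rows at once, and bound $D^\vee$ by the proposition. ∎

## B A Covering Inequality

Define the unimodal probability densities
$$\psi_1(z)=e^z\mathbf 1\{z\le0\},\qquad\psi_k(z)=k(k-1)e^{(k-1)z}(1-e^z)_+\quad(k>1).$$

**Lemma 3.** The largest mass that $\psi_k$ gives to a set of Lebesgue measure $\Delta$ is $C_k(\Delta)$, and an interval attains it. The function $C_k$ is concave and increases from $0$ to $1$.

*Proof.* The largest mass is the integral over $[0,\Delta]$ of the decreasing rearrangement of $\psi_k$. It is therefore concave and increases from $0$ to $1$. By unimodality, it is attained on an interval $[\log c-\Delta,\log c]$ with $c\le1$.

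For $k=1$ the best choice is $c=1$. For $k>1$ the interval has mass $kAc^{k-1}-(k-1)Bc^k$, where $A=1-e^{-(k-1)\Delta}$ and $B=1-e^{-k\Delta}$. This is largest at $c=A/B\le1$, where it equals $A^k/B^{k-1}$. ∎

**Lemma 4.** Let $W_1,\dots,W_m$ be nonnegative functions on $(0,\infty)$ with bounded support. For $k=1$, assume that they are nonincreasing and put $\sigma(dy)=dy$. For $k>1$, assume that they are convex and put $\sigma(dy)=y^{k-2}dy$. If $\int W_i\,d\sigma\le\rho$ for all $i$, then for all $y_0,\ell>0$,
$$\int_{y_0}^{y_0e^\ell}\max_iW_i\,d\sigma\le\rho H_{k,m}(\ell).$$

*Proof.* A nonincreasing $W_i$ is almost everywhere a nonnegative mixture of indicators $\mathbf 1\{y\le b\}$. A convex $W_i$ is a nonnegative mixture of hinges $(b-y)_+$. In the variable $z=\log y$, the measure $W_i\,d\sigma$ is therefore a mixture of translates of $\psi_k$, with total mass at most $\rho$.

Partition $[\log y_0,\log y_0+\ell]$ into sets $J_i$ on which $W_i$ is the largest. By Lemma 3 and Jensen's inequality, the integral is at most
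$$\rho\sum_iC_k(|J_i|)\le\rho\,mC_k(\ell/m).\qquad∎$$

## C Proof of Theorem 1: The $\chi^2$ Case

By Proposition 2, we must maximize $D^\vee$ over $m$ admissible pairs. The case $m=\infty$ follows by taking the supremum over finite $m$.

**Step 1: Horizontal sections.** Since $f''=1$, the divergence $D(P_i\|\overline P_i)$ is the area of
$$\Big\{(c,y):c>0,\ (1-c)_+<y<\max_B\big(P_i(B)-c\overline P_i(B)\big)\Big\},$$
and $D^\vee$ is the area of the union of these regions. The section at height $y\in(0,1)$ is an interval with left endpoint $1-y$ and length
$$W_i(y)=\max_{B:\overline P_i(B)>0}\frac{P_i(B)-\overline P_i(B)-y(1-\overline P_i(B))}{\overline P_i(B)}.$$
This formula defines a nonnegative convex function that vanishes for $y\ge1$. The sections share their left endpoint, so
$$\int_0^\infty W_i\,dy=D(P_i\|\overline P_i)\le\rho,\qquad D^\vee=\int_0^\infty\max_iW_i\,dy.$$

An event with $\overline P_i(B)=1$ contributes zero to the maximum. Every other event has $u=\overline P_i(B)\in[p,1-p]$ and contributes a line of slope $-(1-u)/u$. Thus $W_i$ is a maximum of zero and of hinges $\alpha(b-y)_+$ with
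$$1/\beta\le\alpha\le\beta,\qquad0<b\le1,\qquad\alpha b^2\le2\rho. \tag{C.1}$$
The last condition holds because each hinge lies below $W_i$.

All such hinges lie below $\beta(1-y)_+$, so $D^\vee\le\beta/2$. The pair $(\mathrm{Ber}(1),\mathrm{Ber}(p))$ attains this value, which settles the case $\rho\ge\beta/2$.

**Step 2: The two ends.** Let $\rho<\beta/2$. Write $h_b(y)=2\rho b^{-2}(b-y)_+$ for the hinge of area $\rho$, and put
$$b_-=\sqrt{2\rho/\beta},\qquad b_+=\min\{1,\sqrt{2\rho\beta}\}.$$
Then $\log(b_+/b_-)=L>0$, and (C.1) implies $b\le b_+$.

For $y\le b_-/2$, the function $\alpha\mapsto\sqrt{2\rho\alpha}-\alpha y$ is nondecreasing on $(0,\beta]$. Hence $\alpha(b-y)\le\sqrt{2\rho\beta}-\beta y=h_{b_-}(y)$.

For $y\ge b_+/2$, the function $b\mapsto h_b(y)$ is nondecreasing on $(0,b_+]$. Hence $\alpha(b-y)_+\le h_b(y)\le h_{b_+}(y)$. We conclude that
$$\max_iW_i\le h_{b_-}\ \text{ on }(0,b_-/2],\qquad\max_iW_i\le h_{b_+}\ \text{ on }[b_+/2,\infty). \tag{C.2}$$

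**Step 3: Upper bound.** Let $\Delta=L/(m-1)$ and $\theta=1/(1+e^\Delta)<1/2$. Then $(1-\theta)/\theta=e^\Delta$ and $C_2(\Delta)=\tanh(\Delta/2)=1-2\theta$. For every $b$,
$$\int_0^{\theta b}h_b=\rho(2\theta-\theta^2),\qquad\int_{\theta b}^{(1-\theta)b}h_b=\rho(1-2\theta),\qquad\int_{(1-\theta)b}^\infty h_b=\rho\theta^2. \tag{C.3}$$
By (C.2) and (C.3), the complement of $I=[\theta b_-,(1-\theta)b_+]$ contributes at most $2\theta\rho$ to $D^\vee$. The interval $I$ has logarithmic length $L+\Delta=m\Delta$, so Lemma 4 bounds its contribution by $m\rho(1-2\theta)$. Therefore
$$D^\vee\le2\theta\rho+m\rho(1-2\theta)=\rho\big[1+(m-1)\tanh(\Delta/2)\big].$$

**Step 4: Equality.** Let $b_i=b_-e^{(i-1)\Delta}$ for $i=1,\dots,m$. Define $u_i$ and $q_i$ by
$$\frac{1-u_i}{u_i}=\frac{2\rho}{b_i^2}\in[1/\beta,\beta],\qquad q_i=u_i+b_i(1-u_i)\le1.$$
The pair $(\mathrm{Ber}(q_i),\mathrm{Ber}(u_i))$ has $W_i=h_{b_i}$ and is admissible. The intervals $[\theta b_i,(1-\theta)b_i]$ tile $I$. Bound $\max_iW_i$ below by $W_i$ on the $i$th interval, by $W_1$ to the left of $I$, and by $W_m$ to its right. By (C.3), $D^\vee\ge2\theta\rho+m\rho(1-2\theta)$. ∎

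## D Proofs for the KL and $f_k$ Cases

### D.1 A Common Reduction

Write $H_m=H_{k,m}$. Put $\ell=\log\log(1/p)$ if $k=1$, and $\ell=k^{-1}\log(1/p)$ if $k>1$. For each $\epsilon\in(0,1)$ we will find $K=K(\epsilon,\rho,k)$ such that, for all sufficiently small $p$ and all finite $m$,
$$(1-\epsilon)H_m(\ell-K)-\epsilon\ \le\ \Lambda/\rho\ \le\ K+(1+\epsilon)H_m(\ell+K). \tag{D.1}$$

We first check that this implies the uniform asymptotics. By concavity, $H_m(\ell\pm K)/H_m(\ell)\in[1-K/\ell,1+K/\ell]$, and $H_m(\ell)$ is nondecreasing in $m$. In particular $H_m(\ell)\ge C_k(\ell)\to1$, which handles the lower bound.

For the upper bound there are two cases.

- If $m\le\sqrt\ell$, Proposition 1 gives $\Lambda/\rho\le m\le H_m(\ell)/C_k(\sqrt\ell)$.
- If $m>\sqrt\ell$, then $H_m(\ell)\ge\sqrt\ell\,C_k(\sqrt\ell)\to\infty$, so the additive constant in (D.1) is negligible.

Now let $\epsilon\downarrow0$. The case $m=\infty$ follows by taking suprema.

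### D.2 Proof of Theorem 2

**Upper bound.** Since $E_c\le\min\{c,1\}$, the range $c\le e$ contributes at most $2$ to (3.1). The functions $W_i(y)=E_{e^y}(P_i\|\overline P_i)$ on $y>0$ are nonincreasing, have integral at most $\rho$, and vanish for $y\ge\log(1/p)$. Lemma 4 on $[1,\log(1/p)]$ gives $D^\vee\le2+\rho H_m(\ell)$.

**Lower bound.** Choose $y_0\ge1$ such that $e^{-y}\le\rho/y\le1$ for all $y\ge y_0$, and such that $\epsilon^{-1}e^{-\epsilon(1-\epsilon)y_0}\le\epsilon\rho$. Put $\Delta=(\ell-\log y_0)/m$ and $y_i=y_0e^{i\Delta}$, so that $y_m=\log(1/p)$. For $i=1,\dots,m$, take
$$P_i=\mathrm{Ber}(\rho/y_i),\qquad\overline P_i=\mathrm{Ber}(e^{-y_i}).$$
These pairs are admissible, because $D(\mathrm{Ber}(q)\|\mathrm{Ber}(u))\le q\log(1/u)$ for $q\ge u$.

For $(1-\epsilon)y_{i-1}<y\le(1-\epsilon)y_i$, we have
$$W_i(y)\ge\rho/y_i-e^{y-y_i}\ge\rho/y_i-e^{-\epsilon y}.$$
Integrating and summing over $i$ gives $D^\vee\ge(1-\epsilon)\rho\,m(1-e^{-\Delta})-\epsilon\rho$. This proves (D.1).

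**A bound uniform in $\rho$.** Let $\tau=\max_iE_1(P_i\|\overline P_i)\le1$, and assume that $\tau>0$. Each map $c\mapsto E_c$ is 1-Lipschitz, nondecreasing on $(0,1]$ and nonincreasing on $[1,\infty)$. Consequently $E_c\le\rho/|\log c|$. All likelihood ratios lie within $\tau/p$ of $1$, so $E_c=0$ when $|c-1|\ge\tau/p$. We split (3.1) into four ranges.

- On $|c-1|\le\tau/2$, the maximum is at most $\tau$, while the pair attaining $\tau$ has $E_c\ge\tau/2$. This range contributes at most $2\rho$.
- On $[1+\tau/2,1+\tau/p]$, the inequality $c\log c\ge c-1$ bounds the contribution by $\rho\log(2/p)$.
- On $[1/2,1-\tau/2]$, put $x=\min\{1/2,\tau/p\}$. The contribution is at most $\rho\log\frac{\log(1-x)}{\log(1-\tau/2)}\le\rho\log\frac{2x}{\tau/2}\le\rho\log\frac4p$.
- On $(0,1/2]$, convexity and $E_0=0$ give $E_c\le2cE_{1/2}\le2c\rho/\log2$. The contribution is at most $\rho/\log2$.

The sum is at most $\rho(6+2\log(1/p))$. ∎

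### D.3 Proof of Theorem 3

**Upper bound.** Choose $c_0\ge1$ such that $t^k/(k(k-1))\le(1+\epsilon)f(t)$ for $t\ge c_0$. Let $t_i=P_i/\overline P_i$, and define the convex functions
$$W_i(c)=\sum_{x:\,t_i(x)>c_0}\overline P_i(x)\,(t_i(x)-c)_+.$$
For $c\ge c_0$ we have $W_i(c)=E_c(P_i\|\overline P_i)$. Since $f\ge0$,
$$\int_0^\infty W_i(c)c^{k-2}dc=\sum_{x:\,t_i(x)>c_0}\frac{\overline P_i(x)t_i(x)^k}{k(k-1)}\le(1+\epsilon)\rho.$$
The same inequality shows that $W_i$ vanishes beyond $c_1=((1+\epsilon)k(k-1)\rho/p)^{1/k}$. Using $E_c\le c$ on $(0,c_0]$ and Lemma 4 on $[c_0,c_1]$, we obtain
$$D^\vee\le c_0^k/k+(1+\epsilon)\rho H_m(\log(c_1/c_0)).$$
Here $\log(c_1/c_0)-\ell$ does not depend on $p$ or $m$.

**Lower bound.** Put $\rho'=(1-\epsilon)\rho$, $u(b)=k(k-1)\rho'b^{-k}$ and $q(b)=b\,u(b)$. As $b\to\infty$, we have $q(b)\to0$ and $D(\mathrm{Ber}(q(b))\|\mathrm{Ber}(u(b)))\to\rho'$. Choose $b_0\ge1$ such that, for all $b\ge b_0$, this divergence is at most $\rho$ and $q(b)\le\min\{1/2,(k-1)\epsilon\rho\}$.

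Define $b_*$ by $u(b_*)=p$. Put $\Delta=m^{-1}\log(b_*/b_0)$ and $b_i=b_0e^{i\Delta}$ for $i=1,\dots,m$. The corresponding Bernoulli pairs are admissible, and the $i$th has $E_c\ge u(b_i)(b_i-c)_+$ for $c\ge1$.

In the variable $z=\log c$, the measure $u(b_i)(b_i-c)_+c^{k-2}dc$ has density $\rho'\psi_k(z-\log b_i)$. Translating the optimal interval of Lemma 3 by the numbers $\log b_i$ gives $m$ intervals with disjoint interiors. Hence
$$\int_0^\infty\max_iu(b_i)(b_i-c)_+\,c^{k-2}dc\ge\rho'mC_k(\Delta).$$
The range $c<1$ contributes at most $\max_iq(b_i)/(k-1)\le\epsilon\rho$ to this integral. So $D^\vee\ge\rho'H_m(\log(b_*/b_0))-\epsilon\rho$. Since $\log(b_*/b_0)-\ell$ is constant, (D.1) follows. ∎

### D.4 Proof of Corollary 2

Every likelihood ratio $t$ of an admissible pair satisfies $f(t)\le\rho/p$. So, as $\rho\downarrow0$, the functions $E_c$ vanish outside a shrinking neighborhood of $c=1$. This holds uniformly over pairs admissible for $f_k$ or for $f_2$.

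On that neighborhood $f_k''=(1+o(1))f_2''$. Thus both $D$ and $D^\vee$ agree with their $f_2$ counterparts up to a uniform factor $1+o(1)$. The claim follows from Proposition 2 and Theorem 1. ∎

## E Proof of Theorem 4: Monotone Systems

In a monotone system, $\mathcal T^*_{\mathcal P^N(r)}$ preserves nondecreasing functions, so its fixed point $v$ is nondecreasing. If $d=1$, then $N$ is aligned with $v$. Lemma 2 then shows that $v$ is also the fixed point of $\mathcal T^*_{\mathcal P^\vee(r)}$. This proves the first claim.

**Step 1: Reduction to down-sets.** Let
$$G(u)=\max\{q\in[u,1]:D(\mathrm{Ber}(q)\|\mathrm{Ber}(u))\le\rho\}.$$
By data processing, $D(P\|\overline P)\le\rho$ implies $P(B)\le G(\overline P(B))$ for every event $B$. Joint convexity of $D$ makes $G$ concave, and superlinearity of $f$ gives $G(0+)=0$. So $G$ is a continuous distribution function on $[0,1]$.

As $u\downarrow0$, the constraint is active and $uf(G(u)/u)\to\rho$. With $\omega=1-1/k$, this gives
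$$G(u)\sim\frac\rho{\log(1/u)}\quad(k=1),\qquad c\,u^\omega\le G(u)\le Cu^\omega\ \text{ on }[0,1]\quad(k>1), \tag{E.1}$$
where $c>0$ and $C\ge1$ depend only on $k$ and $\rho$.

Call $\nu$ *dominating* if $\nu(U)\ge G(\mu(U))$ for every down-set $U\subseteq\Xi$. We claim that
$$\Lambda_d=\sup_\mu\ \min_{\nu\text{ dominating}}D(\nu\|\mu), \tag{E.2}$$
where $\mu$ ranges over the product laws allowed in the definition of $\Lambda_d$.

Suppose that $\nu$ is dominating. The optimal value $v$ of the ordinary MDP with kernel $P^\nu$ is nondecreasing, so the sublevel sets of $\xi\mapsto w(s,a,F(s,a,\xi))$ are down-sets. For every $P\in\mathcal P^{\rm SA}(\rho)$, it follows that $P^\nu_{s,a}(w\le y)\ge P_{s,a}(w\le y)$ for all $y$. Hence $v\le\mathcal T^*_{\mathcal P^{\rm SA}(\rho)}v$, and iteration gives $v\le V^*_{\mathcal P^{\rm SA}(\rho)}$. Also $V^*_{\mathcal P^N(r)}\le v$ whenever $r\ge D(\nu\|\mu)$.

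Conversely, take absorbing zero-reward states $0<1$, and an initial state incomparable to both. Use one action for each down-set $U$. It leads to $x=\mathbf 1\{\xi\notin U\}$ with reward $(G(\mu(U))+x)/2$. This system is monotone, and its SA-rectangular value at the initial state is $1/2$. By the minimax theorem, its action-blind value is
$$\frac12+\frac12\min_{D(\nu\|\mu)\le r}\ \max_U\big[G(\mu(U))-\nu(U)\big].$$
This is at most $1/2$ only if the ball contains a dominating law, which proves (E.2).

For the upper bounds, represent each $\mu_i$ as the image of Lebesgue measure on $(0,1]$ under a nondecreasing map. This map is constant on $(0,p]$, and down-sets pull back to down-sets of $(0,1]^d$. We construct laws on the cube and push them forward. Write $|U|$ for volume.

For the lower bounds, take $\mu$ uniform on $\{1,\dots,M\}^d$, where $M=\lfloor1/p\rfloor$.

**Step 2: KL, upper bound.** Draw $Z\sim G$, and then draw a uniform point of $(0,Z/d]^d$. If $z<|U|$, the down-set $U$ contains $(z/d,\dots,z/d)$. Otherwise it would be covered by $d$ slabs of total volume at most $z$. So the sampled point lies in $U$ with probability at least $G(|U|)$, and the image $\nu$ is dominating.

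By convexity of KL and (E.1),
$$D(\nu\|\mu)\le d\,\mathbb E\log\frac1{\max\{Z/d,p\}}\le d\log d+d\int_p^1\frac{G(z)}z\,dz\sim d\rho\log\log\frac1p.$$

**Step 3: KL, lower bound.** For a dominating $\nu$, summation by parts gives
$$\mathbb E_\nu\log\frac M{\xi_i}=\sum_{j<M}\nu(\xi_i\le j)\log\frac{j+1}j\ge\int_{1/M}^1\frac{G(z/2)}z\,dz\sim\rho\log\log M.$$
For $0<\theta<1$ we have $\mathbb E_\mu(M/\xi_i)^\theta\le1/(1-\theta)$. Apply $D(\nu\|\mu)\ge\mathbb E_\nu h-\log\mathbb E_\mu e^h$ with $h=\theta\sum_i\log(M/\xi_i)$. This yields
$$D(\nu\|\mu)\ge(\theta-o(1))\,d\rho\log\log M+d\log(1-\theta).$$
Let $p\downarrow0$ and then $\theta\uparrow1$.

**Step 4: $f_k$, upper bound.** Let $\nu_0$ be the product law on the cube with marginal distribution function $x^\omega$. Then $\nu_0(U)\ge|U|^\omega$ for every down-set $U$. Inequalities of this type are classical in reliability theory (Birnbaum et al., 1966), and we include the short proof.

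Let $a(x)$ be the volume of the section of $U$ at last coordinate $x$, and let $A(x)=\int_0^xa$. Since $a$ is nonincreasing, $A(x)\ge xa(x)$. Hence $(A^\omega)'\le\omega x^{\omega-1}a^\omega$ almost everywhere. By induction on $d$,
$$\nu_0(U)\ge\int_0^1a(x)^\omega\,\omega x^{\omega-1}dx\ge A(1)^\omega=|U|^\omega.$$

Next, put $\zeta=C^{-1/\omega}/d$. Let $u_\zeta$ be the fraction of $(0,\zeta]^d$ that $U$ occupies. If $(\zeta,\dots,\zeta)\in U$, then $u_\zeta=1$. Otherwise $U$ is covered by the $d$ slabs $\{x_i\le\zeta\}$. Being a down-set, it occupies at most a fraction $u_\zeta$ of each slab. In both cases $u_\zeta\ge\min\{1,|U|/(d\zeta)\}$.

The law $\nu_0$ rescaled to $(0,\zeta]^d$ therefore gives $U$ mass at least
$$u_\zeta^\omega\ge\min\{1,C|U|^\omega\}\ge G(|U|).$$
So its image is dominating. For $p<\zeta$, after merging $(0,p]$ into one atom, each marginal likelihood ratio has $k$th moment $\zeta^{1-k}(1+\omega^k\log(\zeta/p))$. Independence and data processing give $D(\nu\|\mu)=O(\log^d(1/p))$.

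**Step 5: $f_k$, lower bound.** Hardy's inequality states that, for nonnegative $x_1,\dots,x_M$,
$$\sum_{j\le M}x_j^k\ge\omega^k\sum_{j\le M}\Big(\frac{x_1+\dots+x_j}j\Big)^k.$$
Apply it in each coordinate to the likelihood ratio of a dominating $\nu$. With $B_j=\{\xi:\xi\le j\}$ and (E.1),
$$\mathbb E_\mu\Big(\frac{d\nu}{d\mu}\Big)^k\ge\frac{\omega^{kd}}{M^d}\sum_{j\in\Xi}\Big(\frac{\nu(B_j)}{\mu(B_j)}\Big)^k\ge\frac{\omega^{kd}c^k}{M^d}\sum_{j\in\Xi}\frac1{\mu(B_j)}\ge\omega^{kd}c^k\log^dM.$$
The left side equals $1+k(k-1)D(\nu\|\mu)$, which completes the proof. ∎

## F Proof of Theorem 5: Sample Complexity

As in Li et al. (2025), we work on an event of small relative error. By the multiplicative Chernoff bound and a union bound, with probability at least $1-\eta$, every empirical transition probability is within a factor $1\pm\delta$ of its true value. The same then holds for the probability of every set of next states.

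Let $0\le v\le(1-\gamma)^{-1}$, so that $w$ lies in the same range. For $g\in\mathcal G(r)$,
$$\int_0^1Q_{s,a}\,dg=\int_0^{1/(1-\gamma)}\big[1-g\big(\overline P_{s,a}(w\le y)\big)\big]\,dy.$$
Since $g$ is concave and nondecreasing with $g(0)=0$, the bound $|\hat u-u|\le\delta u$ implies $|g(\hat u)-g(u)|\le\delta g(u)\le\delta$. The class $\mathcal G(r)$ does not depend on the kernel. By Lemma 2, the empirical and population operators therefore differ at $v$ by at most $\delta/(1-\gamma)$, for all $\pi$, $k$ and $r$.

Taking $v=V^\pi_{\mathcal P^\vee(r)}$ and using $\gamma$-contraction proves the first inequality. Applying it to $\hat\pi$ and to an optimal policy for $\mathcal P^\vee(r)$ gives
$$V^{\hat\pi}_{\mathcal P^\vee(r)}\ge V^*_{\mathcal P^\vee(r)}-\frac{2\delta}{(1-\gamma)^2}.$$
The second inequality follows from $\mathcal P^N(r)\subseteq\mathcal P^\vee(r)$. ∎
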